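\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}

\title{Testing for Idiosyncratic Treatment Effect Heterogeneity with More Strata than Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how large an experiment must be to detect treatment effect heterogeneity that a covariate with $K$ values leaves unexplained. Each stratum has its own unknown average effect. Ramirez-Cuellar (2023) removes a single nuisance parameter of this kind by differencing pairs of outcomes, which yields an asymptotic test that is blind to some alternatives. I propose a test based on characteristic functions of higher-order differences that removes all $K$ parameters. It is valid in finite samples for all outcome distributions and consistent against every alternative. When outcome distributions belong, up to location, to a compact family on a half-line, the test detects squared distances from the null of order $K^{5/6}\min(n,K)^{1/12}/n$ with $n$ units, and this rate is minimax optimal. Consequently, order $K^{10/11}$ units are necessary and sufficient to detect a small fixed amount of heterogeneity, although most strata are then empty. The proof rests on a linear stability inequality for triples that allows characteristic functions to have zeros. Under a moment bound alone, I show that the optimal exponent increases to one as the amount of heterogeneity decreases.
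\end{abstract}

\section{Introduction}

A researcher who has allowed the effect of a program to differ across observed groups may ask whether it still differs within them. If it does, further characteristics could improve the assignment of the program. The question is most informative when the groups are narrow, but narrow groups contain few people. The microcredit application in \citet{rc2023}, for example, has 1,196 applicants, and crossing their age, gender, marital status and household counts easily produces more cells than applicants. The average effect in each cell is then a nuisance parameter that cannot be estimated consistently.

Without covariates, \citet[Theorem 3.2 and Corollary 3.3]{rc2023} avoids estimating the average effect by comparing differences of two outcomes across arms. That result has three limitations. Its guarantee is asymptotic. Its statistic cannot distinguish a distribution from its mirror image, among other alternatives. Finally, the device is not carried over to covariates: Theorems 3.4 and 3.5 of that paper require uniformly consistent estimates of both regression functions.

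This paper removes the three limitations with one test and proves that the test is rate optimal. With $n$ units and $K$ strata of arbitrary unknown probabilities, I show that the smallest detectable squared distance from the null has order
\[
\min\left\{1,\ \frac{K^{5/6}\min(n,K)^{1/12}}{n}\right\}.
\]
The upper and lower bounds match up to constants for all $n$ and $K$. The result covers discrete and heavy-tailed outcomes and leaves the locations of the outcome distributions unrestricted. The exponent reflects the need for six units in a stratum: three reveal the shape of a distribution, and two triples make a comparison.

The upper bound requires an inequality of separate interest. I show that the distance between two distributions, minimized over shifts, is at most a constant times the distance between the laws of their triple differences. I also determine what happens when the conditions for this inequality are dropped. For any compact convex family of distributions, the required sample size has order $K^{(4r-2)/(4r-1)}$, where $r$ is the number of outcomes whose differences determine a distribution to the desired accuracy.

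The paper adds to the literature on tests of constant treatment effects. \citet{henze2005} estimate the shift and compare characteristic functions. \citet{ding2016} obtain finite-sample validity by maximizing a randomization $p$-value over a confidence set for the nuisance parameters, and \citet{chung2021} use a martingale transformation. More recently, \citet{feng2026} use the squared distance between the laws of pair differences, allowing for functional outcomes. Their test is consistent when those laws differ, which, as they note, excludes some alternatives. \citet{lu2026} test for a common shift with expectiles, under variance and continuity conditions. To my knowledge, this literature has no optimal rates for a growing number of strata and no power guarantee when strata outnumber units.

Several ingredients have a history. That triples determine a distribution with a nonvanishing characteristic function follows from \citet{kotlarski1967}, and \citet{evdokimov2012} allow zeros. \citet{adler1962}, \citet{chazan1970} and \citet{jaming2003} study when correlations of a given order determine a function up to translation, and when they fail to. On stability, \citet{bendory2018} prove a local Lipschitz bound for finite signals with nonvanishing Fourier coefficients. \citet{alghattas2025} and \citet{little2026} give recovery bounds for functions, the former also in the presence of zeros. The inequality here is global and linear, allows zeros, and leaves one of the two distributions arbitrary. Splitting samples into small groups to remove unknown locations goes back to \citet{moses1963}. From the work of \citet{canonne2018} on conditional independence, where the exponent is $6/7$ for binary variables, I borrow two ideas: weighting unbiased within-stratum estimates by counts, and hiding rare informative strata among more frequent uninformative ones.

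Section \ref{sec:setup} gives the setup, Section \ref{sec:test} presents the test and its properties, and Section \ref{sec:concl} concludes. The Appendix contains the proofs.

\section{Setup}\label{sec:setup}

Unit $i=1,\dots,n$ has potential outcomes $Y_i(0),Y_i(1)\in\mathbb R$, a stratum $X_i\in\{1,\dots,K\}$ and a treatment $D_i\in\{0,1\}$. The researcher observes $X_i$, $D_i$ and $Y_i=Y_i(D_i)$.

\begin{assumption}[Random assignment]\label{as:assign}
$D_1,\dots,D_n$ are independent fair coins, independent of all potential outcomes and covariates.
\end{assumption}

\begin{assumption}[Random sampling]\label{as:sample}
The vectors $[Y_i(0),Y_i(1),X_i]$ are independent and identically distributed.
\end{assumption}

Both assumptions are maintained throughout. Fair coins only simplify notation. Under any assignment that is independent of the sample and has arm sizes $n_0$ and $n_1$, one can toss $\min(n_0,n_1)$ new coins and take, at each toss, the next unused unit of the indicated arm. The selected units satisfy both assumptions.

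Let $p_k=\Pr(X=k)$, and let $F_{dk}$ be the law of $Y(d)$ given $X=k$. The null hypothesis is
\begin{equation}
H_0:\quad F_{1k}\text{ is a translate of }F_{0k}\text{ for every $k$ with }p_k>0 .
\end{equation}
This is the entire observable content of the statement that $Y(1)=Y(0)+\tau(X)$ for some function $\tau$. For $K=1$ it is the location-shift hypothesis. For $K>1$ it implies the equality of the pooled laws of the regression errors, which \citet{rc2023} tests. Every violation of that pooled hypothesis is therefore an alternative here. So are the forms of idiosyncratic heterogeneity that cancel under pooling.

Let $\varphi_P$ be the characteristic function of a law $P$. For a probability density $w$, I measure the distance to the null by
\begin{equation}
\delta_w^2(P,Q)=\inf_{\tau\in\mathbb R}\int|\varphi_Q(t)-e^{\ii\tau t}\varphi_P(t)|^2w(t)\,dt,
\qquad
\Delta_w^2=\sum_kp_k\,\delta_w^2(F_{0k},F_{1k}).
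\end{equation}
The leading weight is $\gamma(t)=(4\pi)^{-1/2}e^{-t^2/4}$, for which $\int e^{\ii tu}\gamma(t)\,dt=e^{-u^2}$. It is the weight used in the simulations and the application of \citet{rc2023}.

Given a family $\cF$ of laws, the \emph{model} consists of all distributions in which each $F_{dk}$ is a translate of a member of $\cF$. The translations and the $p_k$ are unrestricted. Fix a level $\alpha\in(0,1/4]$. A test \emph{separates at} $\Delta>0$ if, within the model, it rejects with probability at most $\alpha$ under $H_0$ and at least $3/4$ whenever $\Delta_w\ge\Delta$. Let $\Delta_*(n,K)$ be the infimum of the $\Delta$ at which some test separates, and let $n_*(K,\Delta)$ be the least $n\ge1$ for which some test separates at $\Delta$.

Compactness of families of laws refers to weak convergence. The letters $c$ and $C$ denote positive constants that may change between lines and never depend on $n$ or $K$, and $\asymp$ means equality up to such constants.

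\section{A test using characteristic functions of higher-order differences}\label{sec:test}

I first describe the population quantities for a single stratum. I then construct the test and derive its finite-sample and minimax properties.

\subsection{The no-covariates case}

Let $Z_1,\dots,Z_r$ be independent draws from $P$, and let $P^{(r)}$ be the law of $(Z_1-Z_r,\dots,Z_{r-1}-Z_r)$. For $r\le1$, take $P^{(r)}$ to be a fixed point mass. For $r\ge2$ its characteristic function is
\[
B_r^P(\mathbf t)=\varphi_P(t_1)\cdots\varphi_P(t_{r-1})\,\varphi_P(-t_1-\dots-t_{r-1}),
\]
which does not change when $P$ is translated. Define
\begin{equation}
\beta_r^2(P,Q)=\int_{\mathbb R^{r-1}}|B_r^P(\mathbf t)-B_r^Q(\mathbf t)|^2\prod_{j=1}^{r-1}\gamma(t_j)\,d\mathbf t\ \le 4 .
\end{equation}
The statistics of \citet{rc2023} and \citet{feng2026} are built on $B_2^P=|\varphi_P|^2$. This function is the same for the Bernoulli$(1/4)$ and Bernoulli$(3/4)$ laws, although no constant effect turns one into the other. Higher orders remove the ambiguity, as in \citet{adler1962}.

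\begin{prop}\label{prop:id}
Two laws $P$ and $Q$ are translates if and only if $\beta_r(P,Q)=0$ for all $r\ge2$.
\end{prop}
\begin{proof}See Appendix \ref{app:id}.\end{proof}

Sharp rates require a quantitative statement at a fixed order. The next assumption delivers one for $r=3$.

\begin{assumption}[Outcome shapes]\label{as:shape}
$\cF$ is compact, and one of the following holds:
\begin{enumerate}[(a)]
\item $w=\gamma$ and every member of $\cF$ is supported on $[0,\infty)$;
\item $w$ is bounded with compact support, and no member of $\cF$ has a characteristic function that vanishes on an open interval.
\end{enumerate}
\end{assumption}

Case (a) includes the family of all laws on $[0,M]$, as well as tight closed families of laws of counts, hours or incomes. It requires no moments or densities. Case (b) accommodates two-sided tails, such as those of normal and Student laws or of all laws with $\int e^{|y|}dP\le M$.

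\begin{theorem}[Stability of triple differences]\label{thm:stab}
Under Assumption \ref{as:shape}, there is a constant $C$, depending only on $\cF$ and $w$, such that
\[
\delta_w(P,Q)\le C\,\beta_3(P,Q)\qquad\text{for every $P\in\cF$ and every law $Q$ on }\mathbb R .
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:stab}.\end{proof}

Kotlarski's inversion formula divides by the characteristic function and degenerates at its zeros. The proof instead reaches each frequency by averaging over many ways of writing it as a sum of two lower frequencies.

\subsection{The covariates case}

Fix $r\ge2$. Let $N_k$ be the number of units in stratum $k$. List them in index order and form $J_k=\lfloor N_k/r\rfloor$ consecutive blocks of $r$ units. For block $j$ of stratum $k$, let $U_{kj}\in\mathbb R^{r-1}$ contain the first $r-1$ outcomes minus the last one. Set $S_{kj}=1$ if all units in the block are treated, $S_{kj}=-1$ if none is, and $S_{kj}=0$ otherwise. The statistic of order $r$ is
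\begin{equation}
W_r=\sum_{k:J_k\ge2}\frac1{J_k-1}\sum_{j\ne l}S_{kj}S_{kl}\exp\left(-\|U_{kj}-U_{kl}\|^2\right).
\end{equation}
Let $W_r^*$ be the same statistic after multiplying the $S_{kj}$ by independent fair signs, and let $\widehat p_r=\Pr(W_r^*\ge W_r\mid\text{data})$. The \emph{difference test} rejects when
\[
\widehat p_r\le\alpha_r\equiv\frac{\alpha}{r(r-1)}\qquad\text{for some }2\le r\le n/2 .
\]
It estimates no treatment effect and uses no knowledge of $\cF$, $w$ or the $p_k$. Write $\beta_{rk}=\beta_r(F_{0k},F_{1k})$ and
\[
\Sigma_r=\sum_k\min\{np_k,(np_k)^{2r}\}\,\beta_{rk}^2,
\qquad
v_r=\sum_k\min\{1,(np_k)^{2r}\}\le\min(n,K).
\]

\begin{theorem}[Validity and power]\label{thm:power}
For arbitrary outcome distributions and $1\le K\le\infty$:
\begin{enumerate}[(a)]
\item Under $H_0$, the difference test rejects with probability at most $\alpha$ for every $n$.
\item If $n\ge2r$ and $\Sigma_r>0$, it fails to reject with probability at most $C(\Sigma_r^{-1}+v_r\Sigma_r^{-2})$, where $C$ depends only on $r$ and $\alpha$.
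\item Under every fixed alternative, its power tends to one.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:power}.\end{proof}

With $K=1$, Theorem \ref{thm:power} replaces the asymptotic guarantee of \citet{rc2023} with a finite-sample one and leaves no alternative undetected, without adding conditions on the outcomes.

\subsection{Minimax behavior}

The following theorem is the main result.

\begin{theorem}[Minimax rate]\label{thm:main}
Let Assumption \ref{as:shape} hold and let $\cF$ contain the Bernoulli laws. Then, for all $n\ge1$ and $K\ge1$,
\begin{equation}\label{eq:main}
\Delta_*^2(n,K)\asymp\min\left\{1,\ \frac{K^{5/6}\min(n,K)^{1/12}}{n}\right\}.
\end{equation}
In the submodel with $p_k=1/K$ for all $k$,
\begin{equation}\label{eq:equal}
\Delta_*^2(n,K)\asymp\min\left\{1,\ \frac{K^{1/2}}{n}+\frac{K^{5/2}}{n^3}\right\}.
\end{equation}
The constants depend only on $\cF$, $w$ and $\alpha$. The difference test attains both rates, and it does so even when the treated laws $F_{1k}$ are arbitrary.
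\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

For bounded $K$ the separation distance is the parametric $n^{-1/2}$. For a small fixed $\Delta$, Equation \eqref{eq:main} gives
\[
n_*(K,\Delta)\asymp K^{10/11},
\]
and equally likely strata lower the requirement to $K^{5/6}$. In both cases the fraction of strata that appear in the sample tends to zero.

The nuisance parameters nevertheless have a cost. If the stratum effects were specified in advance, one could subtract them and use single units as blocks, with the adjusted outcome in place of $U_{kj}$. For $w=\gamma$, the same upper-bound argument with $r=1$ then needs only order $K^{2/3}$ units. Theorem \ref{thm:main} shows that no method of handling unknown effects avoids the increase to $K^{10/11}$.

Assumption \ref{as:shape} cannot be replaced by a moment bound. To describe general families, let
\[
\omega_r=\sup\{\delta_w(P,Q):P,Q\in\cF,\ P^{(r)}=Q^{(r)}\},\qquad r\ge1,
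\]
be the largest distance that differences of $r$ outcomes fail to reveal.

\begin{theorem}[General families]\label{thm:general}
Let $\cF$ be compact and convex, and let $w$ be any probability density.
\begin{enumerate}[(a)]
\item $\omega_r$ decreases to zero. If $r\ge2$ and $\omega_r<\Delta<\omega_{r-1}$, then
\[
n_*(K,\Delta)\asymp K^{(4r-2)/(4r-1)},
\]
with constants that may depend on $\Delta$. The difference test attains this order.
\item If $\cF=\{P:\int|y|^sdP\le M\}$ for some $s,M>0$, and $w$ is positive everywhere, then $\omega_r>0$ for every $r$. Hence the exponent in (a) tends to one as $\Delta\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:general}.\end{proof}

For example, if all members of $\cF$ have nonnegative characteristic functions, as centered normal scale mixtures do, then $\omega_2=0$. Pair differences then suffice, and the exponent is $6/7$.

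\subsection{Continuous covariates}

The same statistics dispense with regression estimates when $X\in\mathbb R^q$. Take as strata the dyadic cubes of side $h_n=2^{-\lfloor(\log_2n)/(2q)\rfloor}$, and reject when $\max_{2\le r\le\log n}W_r>n/\log n$. Let $F_{dx}$ be the law of $Y(d)$ given $X=x$.

\begin{prop}\label{prop:cont}
Let $X$ have any law on $\mathbb R^q$. Suppose that $F_{1x}$ is $F_{0x}$ translated by $\tau(x)$, where $|\tau(x)-\tau(x')|\le C\|x-x'\|^\eta$ for $\|x-x'\|\le1$ and some unknown $C,\eta>0$. Then the rejection probability tends to zero. If instead $F_{1X}$ fails to be a translate of $F_{0X}$ with positive probability, it tends to one.
\end{prop}
\begin{proof}See Appendix \ref{app:cont}.\end{proof}

This result needs no moments, no covariate density and no smoothness of the control regression. The rule is conservative, and I make no optimality claim for it.

\section{Conclusion}\label{sec:concl}

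Differencing within strata removes any number of unknown average effects. For broad families of outcomes, triples retain enough information to detect idiosyncratic heterogeneity at the optimal rate, even with fewer units than strata.

The results concern rates. I have not optimized constants or run simulations, and a practical implementation should make better use of blocks with mixed treatments. The lower bounds use the freedom of the stratum locations. They hold with binary outcomes for every test that is invariant to those locations, but I leave open whether a known bound on the locations helps other tests.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:id}}\label{app:id}

Translates have the same $B_r$. Conversely, suppose that all $\beta_r$ vanish, so that $B_r^P=B_r^Q$ everywhere by continuity. Order two gives $|\varphi_P|=|\varphi_Q|$. On $\Omega=\{\varphi_P\ne0\}$, let $\chi=\varphi_Q/\varphi_P$, so that $|\chi|=1$ and $\chi(-t)=1/\chi(t)$. Order three gives $\chi(s+t)=\chi(s)\chi(t)$ near zero. By continuity, $\chi(t)=e^{\ii\tau t}$ near zero for some real $\tau$. For any $t\in\Omega$ and large $N$, order $N+1$ gives $\chi(t)=\chi(t/N)^N=e^{\ii\tau t}$. Off $\Omega$ both characteristic functions vanish. \qed

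\subsection{Proof of Theorem \ref{thm:stab}}\label{app:stab}

Write $f=\varphi_P$, $g=\varphi_Q$, $G=B_3^P-B_3^Q$ and $\beta=\beta_3(P,Q)$. Constants depend only on $\cF$ and $w$. Since $\delta_w\le2$, we may assume that $\beta$ is below any chosen positive constant. Translating $Q$ changes neither $G$ nor $\delta_w$.

\medskip\noindent\emph{Step 1: after a translation, $g$ is close to one near zero.}
Let $\epsilon=10^{-5}$. By tightness there is $b\in(0,1]$, depending only on $\cF$, with $|f-1|\le\epsilon$ on $[-2b,2b]$. On $[-b,b]^2$,
\[
|g(s)|\ge|B_3^Q(s,t)|\ge1-3\epsilon-|G(s,t)|.
\]
The average of $|G|$ over this square is at most $C\beta$, which we take to be at most $\epsilon$. The average of $|g|^2$ over $[-b,b]$ is therefore at least $1-8\epsilon$. That average equals $\EX\sinc(b(Z-Z'))$, where $Z,Z'$ are independent draws from $Q$ and $\sinc x=(\sin x)/x$. Hence some $z$ satisfies $\EX[1-\sinc(b(Z-z))]\le8\epsilon$. Translate $Q$ so that $z=0$. Since $1-\sinc x\ge\min(x^2,1)/7$, for $|t|\le b$ we have
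\[
|g(t)-1|^2\le4\EX\min(b^2Z^2,1)\le224\epsilon<(1/20)^2 .
\]

\noindent\emph{Step 2: a linear bound near zero.}
Put $a=b/4$. On $[-b,b]$ let $\ell=\log g-\log f$, with principal logarithms. Then $|\ell|\le1/10$ and $\Real\ell$ is even. On $[-2a,2a]^2$ let
\[
\psi(s,t)=\ell(s)+\ell(t)+\ell(-s-t).
\]
There $B_3^Q=B_3^Pe^{\psi}$ and $|\psi|\le3/10$, so $|G|\ge|\psi|/2$. Thus $\|\psi\|_{L^2([-2a,2a]^2)}\le C\beta$.

Fix a smooth probability density $\chi$ supported in $[-a,a]$, and let $\chi_2=\chi*\chi$. The function $h(x)=\int\ell(-x-v)\chi_2(v)\,dv$ is smooth for $|x|<2a$. For $|x|,|y|<a$, the integral
\[
\iint\psi(s,t)\chi(s-x)\chi(t-y)\,ds\,dt
\]
is the sum of a function of $x$, a function of $y$ and $h(x+y)$. Applying $\partial_x\partial_y$ gives
\[
h''(x+y)=\iint\psi(s,t)\chi'(s-x)\chi'(t-y)\,ds\,dt ,
\]
so $|h''|\le C\beta$ on $(-2a,2a)$. Moreover,
\[
\ell(x)+\int\ell\chi_2+h(x)=\int\psi(x,v)\chi_2(v)\,dv ,
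\]
and the right side has norm at most $C\beta$ in $L^2[-2a,2a]$. Therefore $\ell(x)=c_0+c_1x+\varrho(x)$, with complex $c_0,c_1$ and $\|\varrho\|_{L^2[-2a,2a]}\le C\beta$.

On $[-a,a]^2$ we have $\psi(s,t)=3c_0+\varrho(s)+\varrho(t)+\varrho(-s-t)$, so $|c_0|\le C\beta$. Evenness of $\Real\ell$ gives $2x\Real c_1=\Real[\varrho(-x)-\varrho(x)]$, so $|\Real c_1|\le C\beta$. With $\tau=\Imag c_1$, it follows that $\|\ell(x)-\ii\tau x\|_{L^2[-a,a]}\le C\beta$. Also,
\[
|g(x)e^{-\ii\tau x}-f(x)|\le|e^{\ell(x)-\ii\tau x}-1|\le e^{1/10}|\ell(x)-\ii\tau x| .
\]
Replace $g(x)$ by $g(x)e^{-\ii\tau x}$ from now on, and set $I(T)=\int_{-T}^T|f-g|^2$. We have shown that
\begin{equation}\label{eq:base}
I(a)\le C\beta^2 .
\end{equation}

\noindent\emph{Step 3: from lower to higher frequencies.}
Let $T\ge a$, $|u|\le T$ and $|z|\le T/4$, and put $s=u/2+z$ and $t=u/2-z$. Then $|s|,|t|\le3T/4$, $s^2+t^2\le5T^2/8$ and $ds\,dt=du\,dz$. The identity
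\[
f(s)f(t)[f(-u)-g(-u)]=G(s,t)+[g(s)g(t)-f(s)f(t)]\,g(-u)
\]
implies
\[
|f(s)f(t)|^2|f(u)-g(u)|^2\le3\left\{|G(s,t)|^2+|f(s)-g(s)|^2+|f(t)-g(t)|^2\right\}.
\]
Define
\[
\kappa(T)=\inf_{P\in\cF,\ |u|\le T}\ \frac2T\int_{-T/4}^{T/4}|\varphi_P(u/2+z)\varphi_P(u/2-z)|^2dz .
\]
Integrating in $z$ and $u$, and using $\gamma(s)\gamma(t)\ge(4\pi)^{-1}e^{-5T^2/32}$, gives
\[
\tfrac T2\kappa(T)I(T)\le12\pi e^{5T^2/32}\beta^2+12\,T\,I(3T/4).
\]
Hence, with $C$ independent of $T\ge a$,
\begin{equation}\label{eq:rec}
\kappa(T)\,I(T)\le C\left\{e^{5T^2/32}\beta^2+I(3T/4)\right\}.
\end{equation}

\noindent\emph{Step 4: case (b).}
The set $\{\varphi_P\ne0\}$ is open and dense, so the integrand defining $\kappa(T)$ is positive on an open dense set. The integral is continuous in $(P,u)$, and compactness gives $\kappa(T)>0$ for every $T$. Choose $T\ge a$ so that $[-T,T]$ contains the support of $w$. Finitely many applications of \eqref{eq:rec}, followed by \eqref{eq:base}, give $\delta_w^2(P,Q)\le\|w\|_\infty I(T)\le C\beta^2$.

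\medskip\noindent\emph{Step 5: case (a).}
By tightness there is $M$ with $P([0,M])\ge1/2$ for all $P\in\cF$. The function $f$ extends continuously to the closed upper half-plane, is analytic in its interior and is bounded by one. Also $f(\ii T)\ge e^{-MT}/2$. For a bounded analytic function, $\log|f|$ is at most the Poisson integral of its boundary values \citep[Chapter II]{garnett1981}. Since $\log|f|\le0$,
\[
-MT-1\le\log|f(\ii T)|\le\frac1\pi\int\frac{T\log|f(x)|}{T^2+x^2}\,dx\le\frac1{2\pi T}\int_{-T}^T\log|f(x)|\,dx .
\]
By Jensen's inequality, each average in the definition of $\kappa(T)$ is at least $\exp\{(8/T)\int_{-T}^T\log|f|\}$. Thus $\kappa(T)\ge e^{-16\pi(MT+1)}$.

For $T>a$, apply \eqref{eq:rec} at $T_j=(3/4)^jT$ for $j=0,\dots,J-1$, where $J$ is the first index with $T_J\le a$. Since $J\le C(1+T)$ and $\sum_jT_j\le4T$,
\[
I(T)\le C^Je^{64\pi MT}\left\{Je^{5T^2/32}\beta^2+I(a)\right\}\le\beta^2\exp\{5T^2/32+C(1+T)\}.
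\]
By \eqref{eq:base}, the last bound also holds for $T\le a$. Finally, because $5/32<1/4$,
\[
\delta_\gamma^2(P,Q)\le\int|f-g|^2\gamma=\int_0^\infty I(T)\,\frac T2\,\gamma(T)\,dT\le C\beta^2 .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:power}}\label{app:power}

(a) Condition on $\mathbf X=(X_1,\dots,X_n)$ and fix $r$. The blocks are independent. Each $S_{kj}$ takes each of the values $1$ and $-1$ with probability $2^{-r}$, and given these values $U_{kj}$ has law $F_{1k}^{(r)}$ and $F_{0k}^{(r)}$, respectively. Under $H_0$ the two laws agree. The joint law of the pairs $(S_{kj},|S_{kj}|U_{kj})$, which determine $W_r$, is then invariant under sign changes of the $S_{kj}$. Given its orbit, this array is uniform on the orbit, so $\Pr(\widehat p_r\le\alpha_r)\le\alpha_r$. The claim follows from $\sum_{r\ge2}\alpha_r=\alpha$.

\medskip\noindent(b) View $\xi_{kj}(\mathbf t)=S_{kj}e^{\ii\mathbf t'U_{kj}}$ as an element of $L^2(\gamma^{\otimes(r-1)})$, equipped with the real part of the usual inner product. Then $\|\xi_{kj}\|\le1$ and
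\[
\langle\xi_{kj},\xi_{kl}\rangle=S_{kj}S_{kl}\exp(-\|U_{kj}-U_{kl}\|^2).
\]
Given $\mathbf X$, the $\xi_{kj}$ are independent with means $\mu_k=2^{-r}(B_r^{F_{1k}}-B_r^{F_{0k}})$, and $\|\mu_k\|^2=4^{-r}\beta_{rk}^2\le1$.

Stratum $k$ contributes $J_k$ times a $U$-statistic of degree two. Its kernel is bounded by one, and its projection $\langle\xi_{kj},\mu_k\rangle$ has variance at most $\|\mu_k\|^2$. By Hoeffding's variance formula, the contribution has variance at most
\[
J_k^2\,\frac{4(J_k-2)\|\mu_k\|^2+2}{J_k(J_k-1)}\le4J_k\|\mu_k\|^2+4 .
\]
With $A=\sum_{k:J_k\ge2}J_k\|\mu_k\|^2$ and $V=\#\{k:J_k\ge2\}$, we obtain $\EX[W_r\mid\mathbf X]=A$ and $\Var(W_r\mid\mathbf X)\le4A+4V$. A union bound over sets of $2r$ units gives $\EX V\le v_r$.

Let $A_{-i}$ be $A$ computed from the counts without unit $i$. If $X_i=k$, then $0\le A-A_{-i}\le2\|\mu_k\|^2\mathbf 1\{J_k\ge2\}$. Also $N_k\le2rJ_k$ when $J_k\ge2$. The Efron--Stein inequality $\Var A\le\EX\sum_i(A-A_{-i})^2$ \citep[Theorem 3.1]{blm2013} thus gives $\Var A\le8r\bar A$, where $\bar A=\EX A$. Therefore
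\begin{equation}\label{eq:moments}
\EX W_r=\bar A,\qquad\Var W_r\le10r\bar A+4v_r .
\end{equation}

To bound $\bar A$ from below, let $p'=\min(p_k,1/n)$. For $n\ge2r$,
\begin{align*}
\EX[N_k\mathbf 1\{N_k\ge2r\}]&=np_k\Pr\{\mathrm{Bin}(n-1,p_k)\ge2r-1\}\\
&\ge np_k\Pr\{\mathrm{Bin}(n-1,p')=2r-1\}\ \ge\ \frac{np_k}{e}\left(\frac{np'}{2r}\right)^{2r-1}.
\end{align*}
Using $J_k\ge N_k/(2r)$ on this event, we get
\begin{equation}\label{eq:signal}
\bar A\ge c\,\Sigma_r ,
\end{equation}
where $c$ depends only on $r$.

Given the data, $W_r^*$ has mean zero and variance at most $\sum_{k:J_k\ge2}2J_k/(J_k-1)\le4V$. So $\widehat p_r\le16V/\bar A^2$ whenever $W_r\ge\bar A/2$. By Chebyshev's and Markov's inequalities,
\[
\Pr(\widehat p_r>\alpha_r)\le\frac{4(10r\bar A+4v_r)}{\bar A^2}+\frac{16v_r}{\alpha_r\bar A^2}.
\]
Together with \eqref{eq:signal}, this proves (b).

\medskip\noindent(c) By Proposition \ref{prop:id}, $p_k\beta_{rk}^2>0$ for some $k$ and $r$. Then $\Sigma_r\ge np_k\beta_{rk}^2$ for large $n$, while $v_r\le n$. Apply (b). \qed

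\subsection{Auxiliary lemmas for Theorems \ref{thm:main} and \ref{thm:general}}

Write
\[
m=\min(n,K),\qquad\rho_r=\frac{K^{1-1/(2r)}m^{1/(4r)}}{n},\qquad\bar\beta_r^2=\sum_kp_k\beta_{rk}^2 .
\]

\begin{lemma}\label{le:upper}
There is $C_0$, depending only on $r$ and $\alpha$, such that the difference test has power at least $3/4$ whenever $\bar\beta_r^2\ge C_0\rho_r$.
\end{lemma}

\begin{proof}
Take $C_0\ge8r$. Since $\bar\beta_r^2\le4$ and $\rho_r\ge1/n$, the hypothesis forces $n\ge2r$. If the strata with $np_k\ge1$ supply at least half of $\bar\beta_r^2$, then $\Sigma_r\ge C_0n\rho_r/2\ge C_0\sqrt m/2$. Otherwise, H\"older's inequality gives
\[
\frac{C_0n\rho_r}{2}\le\sum_{k:np_k<1}np_k\beta_{rk}^2\le\Sigma_r^{1/(2r)}(4K)^{1-1/(2r)},
\]
so $\Sigma_r\ge(C_0/8)^{2r}\sqrt m$. Since $v_r\le m$, Theorem \ref{thm:power}(b) gives the claim in both cases once $C_0$ is large.
\end{proof}

For the lower bounds, let $\mathsf d(\mu,\nu)=\int(d\mu-d\nu)^2/(d\mu+d\nu)$ and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. I use the following standard facts: $H^2\le\mathsf d\le2H^2$; total variation is at most $H$; and $H^2$ is subadditive over products and does not increase under measurable maps. Let $\Pi_{\lambda,P}$ be the law of $(N,U)$, where $N$ is Poisson$(\lambda)$ and $U$ given $N$ has law $P^{(N)}$.

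\begin{lemma}\label{le:reduce}
Consider two finitely supported priors, $j=0,1$, on triples $(\lambda_k,P_{0k},P_{1k})\in[0,\infty)\times\cF^2$, $k\le K$. Under each, let the triples be independent and let $\Lambda\equiv\sum_k\lambda_k\ge100n$ surely. Suppose that:
\begin{enumerate}[(i)]
\item under prior $0$, $P_{0k}=P_{1k}$ for all $k$;
\item under prior $1$, $\sum_k(\lambda_k/\Lambda)\,\delta_w^2(P_{0k},P_{1k})\ge\Delta^2$ with probability at least $0.99$;
\item the mixtures $\nu_{jk}=\EX_j[\Pi_{\lambda_k,P_{0k}}\otimes\Pi_{\lambda_k,P_{1k}}]$ satisfy $\sum_k\mathsf d(\nu_{0k},\nu_{1k})\le1/16$.
\end{enumerate}
Then no test separates at $\Delta$. If all $\lambda_k$ equal one constant, the same is true in the submodel with $p_k=1/K$.
\end{lemma}

\begin{proof}
The argument combines Poisson sampling with the Hunt--Stein device of averaging over translations. Set $p_k=\lambda_k/\Lambda$, and obtain $F_{dk}$ by translating $P_{dk}$ by an amount uniform on $[-L,L]$, independently across $(d,k)$. In each cell $(d,k)$, independently observe a Poisson$(\lambda_k)$ number of draws from $F_{dk}$.

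Given the parameters, the observations of each arm, in random order, form a random sample of Poisson$(\Lambda)$ size. By Chebyshev's inequality, both sizes are at least $n$ with probability at least $0.97$. Suppose that some test separates at $\Delta$. When both sizes are at least $n$, toss $n$ coins, take units from the indicated arms and apply the test. Otherwise accept. This rule rejects with probability at most $1/4$ under prior $0$ and at least $0.75\cdot0.99\cdot0.97>0.72$ under prior $1$. The two laws of the Poisson data are thus more than $0.47$ apart in total variation, for every $L$.

Those data are equivalent to the counts, the within-cell differences and the last outcome of each nonempty cell. Given everything except the translations, the last outcomes are independent and uniform on intervals $[y_{dk}-L,y_{dk}+L]$, where the law of the $y_{dk}$ does not depend on $L$. Replacing them with independent uniforms on $[-L,L]$ changes the law of the data by at most $\EX\min\{1,\sum|y_{dk}|/(2L)\}$, which tends to zero as $L\to\infty$. After this replacement only the counts and differences are informative, and their law is $\bigotimes_k\nu_{jk}$. By (iii), the total variation distance is at most $1/4+o(1)$, a contradiction.
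\end{proof}

\begin{lemma}\label{le:lower}
Let $r\ge2$. Suppose that $P$, $Q$ and $R=(P+Q)/2$ belong to $\cF$, that $P^{(r-1)}=Q^{(r-1)}$, and that $0<\delta_1<\delta_w(P,Q)$. There is $c>0$ such that, for all $n\ge1$ and $K\ge2$, no test separates at the $\Delta$ given by $\Delta^2=\delta_1^2\min\{1,c\rho_r\}$.
\end{lemma}

\begin{proof}
Choose $\epsilon\in(0,1)$ with $\frac{1-\epsilon}{1+\epsilon}\delta_w^2(P,Q)\ge\delta_1^2$. For a small $c_0\in(0,1]$, set
\[
K'=K-1,\qquad\theta=\frac{\epsilon m}{100K},\qquad\lambda=c_0\left(\frac m{K^2}\right)^{1/(4r)}\le1,\qquad\Lambda_0=\max(100n,K'\lambda).
\]
Each stratum $k\le K'$ is independently \emph{heavy} with probability $\theta$, in which case its triple is $(1,R,R)$. Otherwise it is \emph{light}. A light stratum has the triple $(\lambda,P,P)$ or $(\lambda,Q,Q)$ under prior $0$, and $(\lambda,P,Q)$ or $(\lambda,Q,P)$ under prior $1$, with equal probabilities. Stratum $K$ has the triple $(\Lambda_0-K'\lambda,R,R)$. Then $\Lambda\ge\Lambda_0\ge100n$, and condition (i) of Lemma \ref{le:reduce} holds.

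By Markov's inequality, with probability at least $0.99$ there are at most $100\theta K'\le\epsilon\min(n,K')$ heavy strata. On this event, light strata have total probability at least
\[
\frac{(1-\epsilon)K'\lambda}{(1+\epsilon)\Lambda_0}\ge\frac{1-\epsilon}{1+\epsilon}\min\left\{1,\frac{c_0\rho_r}{200}\right\}.
\]
This gives (ii) with $c=c_0/200$.

For (iii), stratum $K$ contributes nothing, and for $k\le K'$,
\[
\nu_{0k}-\nu_{1k}=\frac{1-\theta}2(\Pi_{\lambda,P}-\Pi_{\lambda,Q})^{\otimes2},\qquad\nu_{0k}+\nu_{1k}\ge2\theta\,\Pi_{1,R}^{\otimes2}.
\]
We have $P^{(N)}=Q^{(N)}$ for $N<r$. For every $N$, both laws are at most $2^NR^{(N)}$, so $\int(dP^{(N)}-dQ^{(N)})^2/dR^{(N)}\le2^{N+1}$. Hence
\[
\int\frac{(d\Pi_{\lambda,P}-d\Pi_{\lambda,Q})^2}{d\Pi_{1,R}}\le e\sum_{N\ge r}\frac{\lambda^{2N}2^{N+1}}{N!}\le2e^3\lambda^{2r}.
\]
It follows that
\[
\sum_k\mathsf d(\nu_{0k},\nu_{1k})\le\frac{K(2e^3\lambda^{2r})^2}{8\theta}=\frac{50e^6c_0^{4r}}{\epsilon},
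\]
which is at most $1/16$ for small $c_0$.
\end{proof}

\begin{lemma}\label{le:bern}
For $0<\eta\le1/4$, let $P_\eta$ and $Q_\eta$ be Bernoulli$(1/2-\eta)$ and Bernoulli$(1/2+\eta)$. Then $P_\eta^{(2)}=Q_\eta^{(2)}$, and $\delta_w(P_\eta,Q_\eta)\ge c\eta$, where $c>0$ depends only on the density $w$.
\end{lemma}

\begin{proof}
After a translation, the characteristic functions are $\cos(t/2)\mp2\ii\eta\sin(t/2)$, which have equal moduli. Writing $\tau=2\sigma$ and $\|\cdot\|_w$ for the $L^2(w)$ norm,
\[
\delta_w(P_\eta,Q_\eta)=2\inf_\sigma\|h_{\eta,\sigma}\|_w,\qquad h_{\eta,\sigma}(t)=2\eta\sin(t/2)\cos(\sigma t)-\cos(t/2)\sin(\sigma t).
\]
Suppose that $\|h_{\eta_j,\sigma_j}\|_w/\eta_j\to0$ along some sequence. If $|\sigma_j|\to\infty$ along a subsequence, the Riemann--Lebesgue lemma gives $\liminf\|h_{\eta_j,\sigma_j}\|_w^2\ge\|\cos(t/2)\|_w^2/2>0$ along it, which is impossible. So we may assume that $(\eta_j,\sigma_j)\to(\eta,\sigma)$.

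The entire function $h_{\eta,\sigma}$ then vanishes on a set of positive measure, hence everywhere. Its derivative at zero gives $\sigma=\eta$, and its value at $\pi$ then gives $\eta=\sigma=0$. Now divide $h_{\eta_j,\sigma_j}$ by $\max(\eta_j,|\sigma_j|)$ and pass to a further subsequence. Fatou's lemma yields $(x,y)\ne(0,0)$ with $2x\sin(t/2)=yt\cos(t/2)$ on a set of positive measure, hence everywhere. The values $t=\pi$ and $t=2\pi$ force $x=y=0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Upper bounds.} Always $\Delta_*^2\le4$. Theorem \ref{thm:stab} gives $\bar\beta_3^2\ge c\Delta_w^2$, using only that the control laws are translates of members of $\cF$. Lemma \ref{le:upper} with $r=3$ then proves the upper bound in \eqref{eq:main}.

Now let $p_k=1/K$, and suppose that $\bar\beta_3^2\ge C_1(K^{1/2}/n+K^{5/2}/n^3)$ with $C_1\ge24$, which forces $n\ge6$. If $n\ge K$, then $v_3=K$ and $\Sigma_3=n\bar\beta_3^2\ge C_1\sqrt{v_3}$. If $n<K$, then $v_3=n^6/K^5$ and $4\ge\bar\beta_3^2\ge C_1/\sqrt{v_3}$. Hence $v_3\ge1$ and $\Sigma_3=v_3\bar\beta_3^2\ge C_1\sqrt{v_3}$. In both cases, Theorem \ref{thm:power}(b) gives power at least $3/4$ for large $C_1$. This proves the upper bound in \eqref{eq:equal}.

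\medskip\noindent\emph{Lower bound in \eqref{eq:equal}.} Let $P=P_\eta$ and $Q=Q_\eta$ be as in Lemma \ref{le:bern}, and let $\lambda_k=\lambda=100n/K$. Give each stratum the pair $(P,P)$ or $(Q,Q)$ under prior $0$, and $(P,Q)$ or $(Q,P)$ under prior $1$, with equal probabilities. Then $\nu_{0k}\pm\nu_{1k}=\frac12(\Pi_{\lambda,P}\pm\Pi_{\lambda,Q})^{\otimes2}$, so
\[
\mathsf d(\nu_{0k},\nu_{1k})=\tfrac12\,\mathsf d(\Pi_{\lambda,P},\Pi_{\lambda,Q})^2 .
\]
The quantity $\mathsf d(P^{(N)},Q^{(N)})$ vanishes for $N\le2$ and is always at most $2N\mathsf d(P,Q)=16N\eta^2$. For $N$ distributed as Poisson$(\lambda)$, we have $\EX[N\mathbf 1\{N\ge3\}]\le\min(\lambda,\lambda^3)$. Therefore
\[
\sum_k\mathsf d(\nu_{0k},\nu_{1k})\le128K\eta^4\min(\lambda^2,\lambda^6).
\]
This is at most $1/16$ when $\eta^2=c\min\{1,K^{1/2}/n+K^{5/2}/n^3\}$ with $c$ small. Lemmas \ref{le:reduce} and \ref{le:bern} give the bound.

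\medskip\noindent\emph{Lower bound in \eqref{eq:main}.} For $K=1$ it follows from \eqref{eq:equal}. For $K\ge2$, apply Lemma \ref{le:lower} with $r=3$, $P=P_{1/4}$ and $Q=Q_{1/4}$. Their mixture is Bernoulli$(1/2)$, and Lemma \ref{le:bern} supplies the other hypotheses. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

(a) The functions $\beta_r$ are weakly continuous by bounded convergence. So is $\delta_w$, because
\[
|\delta_w(P,Q)-\delta_w(P',Q')|\le\|\varphi_P-\varphi_{P'}\|_w+\|\varphi_Q-\varphi_{Q'}\|_w .
\]
Since $P^{(r)}$ determines $P^{(r-1)}$, the sequence $\omega_r$ is nonincreasing. If its limit exceeded some $\epsilon>0$, the nested compact sets $\{(P,Q)\in\cF^2:\beta_r=0,\ \delta_w\ge\epsilon\}$ would have a common point, contradicting Proposition \ref{prop:id}.

For the upper bound, fix $\Delta'\in(\omega_r,\Delta)$. On the compact set $\{\delta_w\ge\Delta'\}\subset\cF^2$, the function $\beta_r$ is positive and thus bounded away from zero. Consequently $\beta_r^2\ge c(\delta_w^2-\Delta'^2)$ on all of $\cF^2$, and $\Delta_w\ge\Delta$ implies $\bar\beta_r^2\ge c(\Delta^2-\Delta'^2)$. Moreover,
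\begin{equation}\label{eq:rho}
\rho_r\le\left(K^{(4r-2)/(4r-1)}/n\right)^{1-1/(4r)},\qquad\text{with equality if }n\le K .
\end{equation}
By Lemma \ref{le:upper}, $n\ge CK^{(4r-2)/(4r-1)}$ suffices.

For the lower bound, $\Delta<\omega_{r-1}$ provides $P,Q\in\cF$ with $P^{(r-1)}=Q^{(r-1)}$ and $\delta_w(P,Q)>\Delta$. Their mixture is in $\cF$ by convexity. Let $c$ be the constant of Lemma \ref{le:lower} for $\delta_1=\Delta$. If $n\le c'K^{(4r-2)/(4r-1)}$ with $c'<1$ small, then $K>n\ge1$, and $c\rho_r\ge1$ by \eqref{eq:rho}. So no test separates at $\Delta$.

\medskip\noindent(b) The construction uses separated frequency bands, a familiar source of counterexamples for higher-order correlations \citep[see][]{chazan1970,jaming2003}. Fix $r\ge2$. Let $h$ be a probability density with finite moments of all orders whose Fourier transform is supported in $(-1/r,1/r)$. The normalized square of a real Schwartz function with sufficiently narrow spectrum is an example. Let $P_\pm$ have the densities
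\[
h(y)\left\{1+\tfrac12\cos y\pm\tfrac12\cos(ry)\right\}.
\]
Their characteristic functions vanish outside the disjoint open intervals of radius $1/r$ centered at $0$, $\pm1$ and $\pm r$. They agree on the first three intervals and are negatives of each other on the last two.

Suppose that $t_1+\dots+t_r=0$ and that each $t_j$ lies in one of these intervals. The corresponding centers sum to an integer of absolute value less than one, hence to zero. If an odd number of centers were $\pm r$, these would sum to at least $r$ in absolute value, and the remaining centers, at most $r-1$ in number, could not cancel them. So the number is even, and $B_r^{P_+}=B_r^{P_-}$.

The two laws are not translates, because their characteristic functions agree near zero and differ at $r$. Both properties survive a common rescaling, which can be chosen to put both laws in $\cF$. For the rescaled pair, the integral defining $\delta_w^2$ is continuous and positive in $\tau$, and it has a positive limit as $|\tau|\to\infty$ by the Riemann--Lebesgue lemma. Hence $\omega_r>0$. \qed

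\subsection{Proof of Proposition \ref{prop:cont}}\label{app:cont}

Equations \eqref{eq:moments} and \eqref{eq:signal} hold for countably many strata. Since $\bar A\le n/r$ and $v_r\le n$, we have $\Var W_r\le14n$ for all $r$.

Under the null, within a cube $Y(1)$ has the law of $Y(0)+\tau(X)$. For large $n$, draws $U\sim F_{0k}^{(r)}$ and $U'\sim F_{1k}^{(r)}$ can therefore be coupled so that $\|U-U'\|^2\le Crh_n^{2\eta}$. In $L^2(\gamma^{\otimes(r-1)})$,
\[
\|e^{\ii\mathbf t'U}-e^{\ii\mathbf t'U'}\|^2=2-2e^{-\|U-U'\|^2}\le2\|U-U'\|^2 .
\]
Thus $\beta_{rk}^2\le Crh_n^{2\eta}$, and $\bar A\le Cnh_n^{2\eta}=o(n/\log n)$ uniformly in $r$. Chebyshev's inequality and a union bound show that the rejection probability is $O((\log n)^3/n)$.

Under an alternative, Proposition \ref{prop:id} gives an $r$ with $\EX\beta_r^2(F_{0X},F_{1X})>0$. For each $t$ and $d$, martingale convergence shows that the characteristic function of $Y(d)$ given the cube containing $X$ tends to $\varphi_{F_{dX}}(t)$ almost surely. By bounded convergence and Fubini's theorem, $\bar\beta_r^2\to\EX\beta_r^2(F_{0X},F_{1X})$. Any bounded set meets $O(\sqrt n)$ cubes, so the cubes with $np_k<1$ have total probability tending to zero. Hence $\bar A\ge c\Sigma_r\ge c'n$ for large $n$, and Chebyshev's inequality gives $\Pr(W_r>n/\log n)\to1$. \qed

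\end{document}
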